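\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amsfonts,mathrsfs,parskip}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\def\Ex{\mathbf{E}}
\def\Pb{\mathbf{P}}
\def\SS{\mathbb{S}}
\def\DD{\mathbb{D}}
\def\dd{{\rm d}}
\def\I{{\rm I}}
\let\scr\mathscr

\begin{document}
\title{On the Number of Kalman-Bucy Filters Needed to Estimate a Hidden Ergodic Ornstein-Uhlenbeck Process}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A parameter of an Ornstein-Uhlenbeck process observed in white noise is estimated from time averages of the outputs of $n$ Kalman-Bucy filters chosen in advance, or of any other stable linear filter of dimension $n$. We find the Fisher information of these averages in closed form and construct a recurrent estimator which attains it. No such filter is efficient at more than $n/2$ points. The minimax loss of efficiency is equivalent to $\Lambda^2n^2q^{2n-2}$, with explicit constants $\Lambda$ and $q<1$. In contrast, a two-dimensional filter tuned once is efficient everywhere, however slowly the learning interval grows.
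\end{abstract}

\section{Introduction}

Consider the system
\begin{align*}
\dd X_t&=aY_t\,\dd t+\sigma\,\dd W_t,\qquad X_0=0,\\
\dd Y_t&=-fY_t\,\dd t+b\,\dd V_t,
\end{align*}
where $W$, $V$ are independent Wiener processes, $f>0$, $ab\sigma\neq0$, and only $X^T=(X_t,0\le t\le T)$ is observed. The value of $\sigma^2$ can be read from the path, so we put $\sigma=1$. The unknown parameter $\vartheta\in\Theta=(\alpha,\beta)$, $0<\alpha<\beta<\infty$, is any one of $f,b,a$, and a dot denotes differentiation in $\vartheta$. Put
$$
r=r(\vartheta)=\sqrt{f^2+a^2b^2}.
$$
In all three cases $r>f$ and $\dot r>0$.

As in \cite{K19}, we take $Y_0\sim{\cal N}(0,(r-f)/a^2)$, independent of $W,V$, so that the Kalman-Bucy filter has constant coefficients. The process $M(\vartheta,t)=a\Ex_\vartheta(Y_t|X^t)$ satisfies
\begin{align}\label{KB}
\dd M(\vartheta,t)=-rM(\vartheta,t)\,\dd t+(r-f)\,\dd X_t,\qquad M(\vartheta,0)=0,
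\end{align}
and $\dd\bar W_t=\dd X_t-M(\vartheta,t)\dd t$ defines a Wiener process under $\Pb_\vartheta$ \cite{LS}. The likelihood ratio and the Fisher information are
\begin{align*}
L(\vartheta,X^T)&=\exp\left\{\int_0^TM(\vartheta,t)\,\dd X_t-\frac12\int_0^TM(\vartheta,t)^2\,\dd t\right\},\\
\I(\vartheta)&=\frac{\dot f^2}{2f}-\frac{2\dot f\dot r}{r+f}+\frac{\dot r^2}{2r}.
\end{align*}

The maximum likelihood estimator (MLE) is asymptotically efficient \cite{K04}, but to compute it one has to solve \eqref{KB} for many values of $\vartheta$. For this reason Kutoyants \cite{K19} proposed the One-step MLE-process. It uses the filter and its derivative at a single point, which is estimated on a learning interval $[0,T^\delta]$, $\delta>1/2$. Smaller powers of $T$ are obtained with additional steps \cite{K17}. The construction is extended to two-dimensional parameters and adaptive filtering in \cite{K23}. For the MLE in a fully coupled system see \cite{GG}.

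We ask how many values of $\vartheta$ are really needed. \emph{If $n$ filters are chosen before the observations begin, how much information do they collect, and how should they be chosen?}

We allow any stable linear filter
\begin{align}\label{Z}
\dd Z_t=AZ_t\,\dd t+\mathbf e\,\dd X_t,\qquad Z_0=0,\qquad Z_t\in\mathbb R^n.
\end{align}
The pair $(A,\mathbf e)$ is supposed controllable, since otherwise the dimension can be reduced. Up to a change of coordinates, the filter is then determined by
$$
p(s)=\det(s-A)=\prod_{j=1}^n(s+\rho_j),\qquad {\rm Re}\,\rho_j>0.
$$
The set of these real polynomials is denoted ${\scr P}_n$. Unless otherwise stated, we use the coordinates in which the transfer function is $(1,s,\dots,s^{n-1})^\top/p(s)$. A bank of Kalman-Bucy filters at distinct points $\vartheta_1,\dots,\vartheta_n$ corresponds to $\rho_j=r(\vartheta_j)$. The path is not stored. We keep only
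\begin{align}\label{D}
\DD_T=\left(Z_T,\ \int_0^Th(Z_t)\,\dd t,\ \int_0^Th(Z_t)\,\dd X_t\ ;\ \deg h\le d\right),
\end{align}
where $h$ runs over monomials and $d\ge1$ is any fixed integer. For a bank of Kalman-Bucy filters, $\DD_T$ determines all the values $L(\vartheta_j,X^T)$.

The closest earlier work falls into three groups.
\begin{itemize}
\item \emph{Sample covariances.} For ARMA sequences, the best smooth function of finitely many sample covariances is in general inefficient. Its limit variance is given by a matrix formula and approaches the Cram\'er-Rao bound as lags are added \cite{BK}, \cite{Po}. See also \cite{KT}, \cite{Bo}.
\item \emph{Filter banks.} Banks of Kalman filters go back to \cite{Ma}. Spectral estimation from the state covariance of a linear filter is developed in \cite{BGL}, \cite{GL}.
\item \emph{Choice of poles.} To approximate transfer functions in a rational basis, one minimizes the modulus of a Blaschke product \cite{HVW}. On an interval this is Zolotarev's problem \cite{Ak}, and its weighted version is studied in \cite{LSa}.
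\end{itemize}
To our knowledge, neither a closed formula for the information in \eqref{D} nor its optimal dependence on $n$ has been obtained.

In Sections 2--4 we calculate this information $\I_p(\vartheta)$, show that it bounds the risk of all measurable functions of $\DD_T$, and attain the bound. The main result, proved in Section 5, is
$$
\inf_{p\in{\scr P}_n}\ \sup_{\vartheta\in\Theta}\left(1-\frac{\I_p(\vartheta)}{\I(\vartheta)}\right)=\Lambda^2n^2q^{2n-2}\,(1+o(1)).
$$
The number $q$ is that of Zolotarev's problem. The factor $n^2$ and the constant $\Lambda$ come from a different extremal problem, because the loss is governed by the \emph{derivative} of a Blaschke product. In Section 6 we use the formula for $\I_p$ to replace the learning interval $[0,T^\delta]$ by one which grows arbitrarily slowly.

\section{Fisher information of a filter.}

Fix $p\in{\scr P}_n$ and $\vartheta$, and introduce
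$$
B(s)=\prod_{j=1}^n\frac{s-\rho_j}{s+\rho_j},\qquad J(s)=\frac{s-f}{s+f}\,B(s),\qquad \eta=J(r),\qquad\eta'=J'(r).
$$
The prime denotes differentiation in $s$. Define $\I_p(\vartheta)$ by
\begin{align}\label{Ip}
\I(\vartheta)-\I_p(\vartheta)=\frac{\dot r^2\eta^2}{2r}
+\frac{\left[\dot r\left(2r\eta'-\eta+\eta^3\right)-\dfrac{4rf\dot f\,\eta}{r^2-f^2}\right]^2}{2r\left(1-\eta^4-4r\eta\eta'\right)}.
\end{align}
We shall identify $\I_p$ as the squared norm of a projection of the score.

Let $\dd\xi_t=A_0\xi_t\dd t+\mathbf e_0\dd X_t$, $\xi_0=0$, be the filter with polynomial $p(s)(s+r)^2$. Then $Z_t$, $M(\vartheta,t)$ and $\dot M(\vartheta,t)$ are linear functions of $\xi_t$, which we denote $Z$, $M$, $\dot M$. Under $\Pb_\vartheta$,
$$
\dd\xi_t=A_1\xi_t\,\dd t+\mathbf e_0\,\dd\bar W_t,\qquad A_1\xi=A_0\xi+\mathbf e_0M(\xi).
$$
The pair $(A_1,\mathbf e_0)$ is controllable and $\det(s-A_1)=p(s)(s+r)(s+f)$. Hence $\xi_t$ has a nondegenerate Gaussian invariant law. Let $\langle\cdot,\cdot\rangle$ be the scalar product in $L^2$ of this law. Let ${\scr H}_k$ be the space of polynomials of degree at most $k$ which are orthogonal to those of lower degree. Put
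$$
D=\mathbf e_0\cdot\nabla,\qquad{\scr L}_0=A_0\xi\cdot\nabla+\tfrac12D^2,\qquad{\scr L}={\scr L}_0+MD.
$$
On homogeneous polynomials of degree $k\ge1$ the operators $A_i\xi\cdot\nabla$ are invertible, since their eigenvalues are sums of $k$ eigenvalues of $A_i$. Thus ${\scr L}_0$ and ${\scr L}$ preserve the degree of a nonconstant polynomial. We also use the standard facts ${\scr L}{\scr H}_k={\scr H}_k$ and $D{\scr H}_k\subset{\scr H}_{k-1}$ for $k\ge1$.

The operators ${\scr L}_0$ and $D$ map polynomials in $Z$ to polynomials in $Z$. Therefore, for any polynomial $g(Z)$, there are a constant $c$ and a polynomial $v(Z)$ with ${\scr L}_0v=g-c$ and $\deg v\le\deg g$. It\^o's formula gives
\begin{align}\label{red}
\int_0^Tg(Z_t)\,\dd t=cT+v(Z_T)-v(0)-\int_0^TDv(Z_t)\,\dd X_t.
\end{align}
So it suffices to study the stochastic integrals in \eqref{D}. For a polynomial $h(Z)$ put $c_h=\langle h,M\rangle$, take a polynomial $U_h$ with ${\scr L}U_h=c_h-hM$, and set $\hat h=h+DU_h$. Then
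\begin{align}\label{rep}
\int_0^Th(Z_t)\,\dd X_t=c_hT+\int_0^T\hat h(\xi_t)\,\dd\bar W_t+U_h(0)-U_h(\xi_T).
\end{align}
For the coordinates $Z_1,\dots,Z_n$ of $Z$ we write $\Phi(\vartheta)=(c_{Z_i})$ and $\Sigma(\vartheta)=(\langle\hat Z_i,\hat Z_j\rangle)$.

\begin{proposition}\label{P1}
(i) The map $h\mapsto\hat h$ is injective. It maps the polynomials in $Z$ of degree at most $d$ onto a sum ${\scr V}_0\oplus\dots\oplus{\scr V}_d$, where ${\scr V}_k\subset{\scr H}_k$ and ${\scr V}_1$ is spanned by $\hat Z_1,\dots,\hat Z_n$.

(ii) The denominator in \eqref{Ip} is positive, and the squared norm of the projection of $\dot M$ on ${\scr V}_1$ is $\I_p(\vartheta)$. Moreover,
\begin{align}\label{Phi}
\Phi(\vartheta)=\frac{a^2b^2}{2fp(f)}\left(1,f,\dots,f^{n-1}\right)^\top,\qquad \I_p(\vartheta)=\dot\Phi^\top\Sigma^{-1}\dot\Phi>0.
\end{align}
\end{proposition}

{\bf Proof.} (i) If $\hat h=0$, then ${\scr L}_0U_h=c_h-M\hat h=c_h$. Hence $U_h$ is constant and $h=0$.

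Let $h\in{\scr H}_k$ be a Wick product of $k$ coordinates of $Z$. The product formula gives
$$
hM=h_++g,\qquad h_+\in{\scr H}_{k+1},\qquad g=\sum_i\langle Z_i,M\rangle\,\partial_ih.
$$
Here $g$ is a polynomial in $Z$. Take $v$ as in \eqref{red} and put $h^*=h+Dv$. Then $h^*M=h_++{\scr L}v+c$, so we may take $U_{h^*}=-{\scr L}^{-1}h_+-v$. This gives
$$
\widehat{h^*}=h-D{\scr L}^{-1}h_+\in{\scr H}_k.
$$
We have $h^*=h$ for $k\le1$, and $\deg(h^*-h)\le k-2$ otherwise. Hence the polynomials $h^*$ with $k\le d$ span all polynomials in $Z$ of degree at most $d$, and (i) follows.

(ii) Identify a linear function of $\xi$ with its transfer function from the input $\bar W$. This is an isometry into the real Hardy space $H^2$ of the right half-plane, with norm $\|u\|^2=(2\pi)^{-1}\int|u(i\lambda)|^2\dd\lambda$. For $x>0$ the function $k_x(s)=1/(s+x)$ satisfies $\langle u,k_x\rangle=u(x)$. A transfer function $G$ from the input $X$ becomes $\tilde G(s)=G(s)(s+r)/(s+f)$. In particular, by \eqref{KB},
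$$
M=(r-f)k_f,\qquad\dot M=\dot rk_r-\dot fk_f,\qquad\|\dot M\|^2=\I(\vartheta).
$$
Let $h$ be a linear form in $Z$ whose transfer function from $X$ is $G$. Then
$$
c_h=(r-f)\tilde G(f)=\frac{(r^2-f^2)G(f)}{2f},
$$
which is the formula for $\Phi$. Since $M(A_1\xi)=-fM(\xi)$, we may take $U_h=Ml$ with $l(\xi)=h((f-A_1)^{-1}\xi)$. Then $DU_h=(r-f)l+\tilde G(f)M$. By the resolvent identity, $l$ has the transfer function $(\tilde G(s)-\tilde G(f))/(f-s)$. Collecting terms, we obtain
\begin{align}\label{hat}
\hat h(s)=\frac{(s^2-r^2)\,G(s)+(r^2-f^2)\,G(f)\,s/f}{s^2-f^2}.
\end{align}
This shows that $\hat h(r)=\partial c_h/\partial r$ and $\hat h(f)=-\partial c_h/\partial f$, whence $\langle\hat h,\dot M\rangle=\dot c_h$. The squared norm of the projection is therefore $\dot\Phi^\top\Sigma^{-1}\dot\Phi$. It is positive: the coefficients of $p$ are positive, so $\dot\Phi_1\ne0$ in all three cases.

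We now calculate the same projection in another way. By \eqref{hat}, the $n$-dimensional space ${\scr V}_1$ is a hyperplane in
$$
{\scr K}=\left\{\frac{P(s)}{(s+f)p(s)}:\ \deg P\le n\right\}=H^2\ominus JH^2.
$$
We use the following elementary properties of this space (see \cite{GMR}). It contains $k_f$. The projection of $k_r$ on it is $\bar k=(1-\eta J)k_r$. The map $({\scr C}u)(s)=J(s)u(-s)$ is an isometric involution of ${\scr K}$, and $({\scr C}\bar k)(s)=(J(s)-\eta)/(r-s)$.

From \eqref{hat},
$$
J(s)\left[\hat h(s)+\hat h(-s)\right]=\frac{s^2-r^2}{s^2-f^2}\,J(s)\left[G(s)+G(-s)\right].
$$
The function $J(s)G(-s)$ has no poles in the right half-plane, so the right side vanishes at $s=r$. Thus $\eta\hat h(r)+({\scr C}\hat h)(r)=0$, that is, ${\scr V}_1$ is orthogonal to
$$
\chi=\eta\bar k+{\scr C}\bar k\in{\scr K}.
$$
Since $|\eta|<1$, we have $\chi\ne0$. Using $\bar k(r)=(1-\eta^2)/(2r)$, $({\scr C}\bar k)(r)=-\eta'$ and $J(f)=0$, we find
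$$
\|\chi\|^2=\frac{1-\eta^4}{2r}-2\eta\eta',\qquad\chi(r)=\frac{\eta-\eta^3}{2r}-\eta',\qquad\chi(f)=-\frac{2f\eta}{r^2-f^2}.
$$
The squared distance from $\dot M$ to ${\scr V}_1$ is therefore
$$
\dot r^2\|k_r-\bar k\|^2+\frac{\langle\dot M,\chi\rangle^2}{\|\chi\|^2}=\frac{\dot r^2\eta^2}{2r}+\frac{[\dot r\chi(r)-\dot f\chi(f)]^2}{\|\chi\|^2},
$$
which is the right side of \eqref{Ip}. The proposition is proved.

Formula \eqref{Ip} shows that $\I_p(\vartheta)=\I(\vartheta)$ if and only if $\eta=\eta'=0$. In other words,
\begin{align}\label{double}
\I_p(\vartheta)=\I(\vartheta)\quad\Longleftrightarrow\quad(s+r(\vartheta))^2\ \text{ divides }\ p(s).
\end{align}
A filter which is efficient at $\vartheta$ must therefore contain the pair $M(\vartheta,t),\dot M(\vartheta,t)$ used by the One-step MLE-process. This can happen for at most $n/2$ values of $\vartheta$. Even the exactly tuned Kalman-Bucy filter, $p(s)=s+r(\vartheta)$, loses information. For $\vartheta=a$ or $b$ it has $\I_p/\I=4rf/(r+f)^2$.

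\section{Lower bound.}

A central limit theorem for $\DD_T$ is not enough to bound the risk of arbitrary functions of $\DD_T$. We need convergence in total variation, and obtain it from two known results.

\begin{itemize}
\item[(A)] Let each component of a sequence of random vectors belong to a fixed Wiener chaos and converge in law to ${\cal N}(0,1)$, and let the covariance matrices tend to the identity. Then the vectors converge in law to a standard Gaussian vector. Their Malliavin matrices converge in $L^2$ to the diagonal matrix of the orders of the chaoses (\cite{NO}, Lemma 6 and Theorem 7; the first assertion is due to Peccati and Tudor).
\item[(B)] Let a sequence of centered random vectors with components in a fixed finite sum of chaoses converge in law. If the expected determinants of the Malliavin matrices are bounded away from zero, then the convergence holds in total variation (\cite{NNP}, Theorem 4.1).
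\end{itemize}

\begin{theorem}\label{T1}
For any $p\in{\scr P}_n$, $d\ge1$ and $\vartheta_0\in\Theta$, the family of laws of $\DD_T$ is locally asymptotically normal at $\vartheta_0$, with rate $T^{-1/2}$ and information $\I_p(\vartheta_0)$. In particular, all $\DD_T$-measurable estimators $\tilde\vartheta_T$ satisfy
$$
\lim_{\nu\to0}\liminf_{T\to\infty}\sup_{|\vartheta-\vartheta_0|<\nu}T\,\Ex_\vartheta(\tilde\vartheta_T-\vartheta)^2\ge\I_p(\vartheta_0)^{-1}.
$$
\end{theorem}

{\bf Proof.} All objects of Section 2 are taken at $\vartheta_0$. By Proposition \ref{P1}, there is a basis $h_1,\dots,h_N$ of the polynomials in $Z$ of degree at most $d$ such that the $\hat h_j$ are orthonormal and $\hat h_j\in{\scr H}_{k_j}$. Let $\Gamma$ be the invariant covariance matrix of $Z$. By \eqref{red}, the statistic $\DD_T$ is equivalent to
$$
\zeta_T=\left(\Gamma^{-1/2}Z_T,\ \ \frac1{\sqrt T}\left[\int_0^Th_j(Z_t)\,\dd X_t-c_{h_j}T\right],\ j\le N\right).
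$$
Fix $u$ and let the true value be $\vartheta_u=\vartheta_0+u/\sqrt T$. Construct the observations from a two-sided Wiener process $\tilde W$, whose restriction to $t\ge0$ is their innovation process. Put
$$
\xi_t^\circ=\int_{-\infty}^te^{A_1(t-s)}\mathbf e_0\,\dd\tilde W_s,\qquad\delta_t=M(\vartheta_u,t)-M(\vartheta_0,t).
$$
The equation for $\xi_t$ and the identity \eqref{rep} hold with $\dd\bar W_t=\dd\tilde W_t+\delta_t\dd t$. The transfer function from $\tilde W$ to $\delta_t$ is
$$
\frac{(s+f_0)(s+r_u)}{(s+r_0)(s+f_u)}-1=\frac u{\sqrt T}\left(\dot rk_r-\dot fk_f\right)+O(T^{-1})\qquad\text{in }H^2,
$$
where the subscripts $0$ and $u$ refer to $\vartheta_0$ and $\vartheta_u$. All these processes are Gaussian and $A_1$ is stable. Hence, for some $c>0$ and every $m<\infty$,
$$
\|\xi_t-\xi_t^\circ\|_{L^m}+\|\sqrt T\delta_t-u\dot M(\xi_t^\circ)\|_{L^m}\le C_m\left(T^{-1/2}+e^{-ct}\right).
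$$
Substituting in \eqref{rep} and using the mean ergodic theorem, we obtain
$$
\zeta_T=\zeta_T^\circ+u\mathbf m+o(1)\qquad\text{in }L^2,
$$
where
$$
\zeta_T^\circ=\left(\Gamma^{-1/2}Z(\xi_T^\circ),\ \frac1{\sqrt T}\int_0^T\hat h_j(\xi_t^\circ)\,\dd\tilde W_t\right),\qquad\mathbf m=\left(0,\ \langle\hat h_j,\dot M\rangle\right).
$$
Since $\dot M\in{\scr H}_1$, Proposition \ref{P1} gives $|\mathbf m|^2=\I_p(\vartheta_0)$.

The components of $\zeta^\circ_T$ lie in the chaoses of orders $1$ and $k_j+1$, and their covariance matrix is the identity up to $O(T^{-1/2})$. The first $n$ components are standard normal. The others are asymptotically so, by the central limit theorem for stochastic integrals. Thus (A) applies to $\zeta_T^\circ$.

The components of $\zeta_T$ lie in the sum of the chaoses of order at most $d+1$, where all Malliavin-Sobolev norms are equivalent to the $L^2$ norm. Hence the expected Malliavin determinants of $\zeta_T$ and $\zeta_T^\circ$ have the same positive limit. Applying (B) to $\zeta_T-\Ex\zeta_T$, we see that for every $u$ the law of $\zeta_T$ under $\Pb_{\vartheta_u}$ converges in total variation to ${\cal N}(u\mathbf m,{\rm Id})$.

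Consequently, under $\Pb_{\vartheta_0}$ the likelihood ratio of the statistic $\zeta_T$ equals
$$
\exp\left\{u\,\mathbf m^\top\zeta_T-\frac{u^2}2\I_p(\vartheta_0)\right\}+o_{\Pb}(1),\qquad\mathbf m^\top\zeta_T\Longrightarrow{\cal N}(0,\I_p(\vartheta_0)).
$$
This is local asymptotic normality. The inequality is the H\'ajek-Le Cam bound (\cite{IK}, Theorem II.12.1).

\section{Estimator-process without learning interval.}

The bound does not depend on $d$, and $n$ averages suffice to attain it. Put
$$
\SS_t=\frac1t\int_0^tZ_s\,\dd X_s,\qquad\text{so that}\qquad\dd\SS_t=-\frac{\SS_t}t\,\dd t+\frac{Z_t}t\,\dd X_t.
$$
The first component $\Phi_1$ of \eqref{Phi} is strictly monotone. Let $\bar\vartheta_t$ be the point of $[\alpha/2,2\beta]$ at which $\Phi_1$ is closest to the first component of $\SS_t$. Define
\begin{align}\label{est}
\vartheta_t^\star=\bar\vartheta_t+\ell(\bar\vartheta_t)^\top\left[\SS_t-\Phi(\bar\vartheta_t)\right],\qquad\ell=\I_p^{-1}\Sigma^{-1}\dot\Phi.
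\end{align}
This is the classical optimally weighted method of moments \cite{Fe}, \cite{Ha}.

\begin{theorem}\label{T2}
The estimator-process \eqref{est} satisfies
$$
\sqrt t\,(\vartheta_t^\star-\vartheta)\Longrightarrow{\cal N}\left(0,\I_p(\vartheta)^{-1}\right),\qquad
\left|t\,\Ex_\vartheta(\vartheta_t^\star-\vartheta)^2-\I_p(\vartheta)^{-1}\right|\le\frac C{\sqrt t}.
$$
The inequality holds for $t\ge1$, uniformly in $\vartheta\in\Theta$ and in $p$ from any compact subset of ${\scr P}_n$.
\end{theorem}

{\bf Proof.} Write $\vartheta_t^\star=\Psi(\SS_t)$. The function $\Psi$ has at most linear growth and is smooth in a neighbourhood of $\Phi([\alpha,\beta])$. We have $\Psi(\Phi(\vartheta))=\vartheta$, and $\nabla\Psi(\Phi(\vartheta))=\ell(\vartheta)$ because $\ell^\top\dot\Phi=1$. Hence, for all $y\in\mathbb R^n$,
$$
\left|\Psi(y)-\vartheta-\ell(\vartheta)^\top(y-\Phi(\vartheta))\right|\le C|y-\Phi(\vartheta)|^2.
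$$
By \eqref{rep},
\begin{align}\label{S}
\SS_t-\Phi(\vartheta)=\frac1t\int_0^t\hat Z(\xi_s)\,\dd\bar W_s+O(t^{-1})\qquad\text{in }L^4.
\end{align}
The Burkholder inequality gives $\Ex_\vartheta|\SS_t-\Phi(\vartheta)|^4\le Ct^{-2}$. Therefore
\begin{align}\label{lin}
\sqrt t\,(\vartheta_t^\star-\vartheta)=\frac1{\sqrt t}\int_0^t\ell(\vartheta)^\top\hat Z(\xi_s)\,\dd\bar W_s+O(t^{-1/2})\qquad\text{in }L^2.
\end{align}
The integrand is a Gaussian process with exponentially decreasing correlations. Its variance converges exponentially fast to $\ell^\top\Sigma\ell=\I_p^{-1}$. So the quadratic variation of the first term has mean $\I_p^{-1}+O(t^{-1})$ and variance $O(t^{-1})$, which gives both assertions. The constants are uniform because $A_1$ is stable, $\Sigma$ is nondegenerate, and all coefficients and their derivatives in $\vartheta$ are continuous in $(\vartheta,p)$. The theorem is proved.

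Suppose that $\rho_j=r(\vartheta_j)$ with distinct $\vartheta_j$, and let $f_j$ be the corresponding values of $f$. In the coordinates $Z_{j,t}=\int_0^te^{-\rho_j(t-s)}\dd X_s$, It\^o's formula gives
$$
\ln L(\vartheta_j,X^t)=\frac{\rho_j^2-f_j^2}{2\rho_j}\int_0^tZ_{j,s}\,\dd X_s-\frac{(\rho_j-f_j)^2}{4\rho_j}\left(t-Z_{j,t}^2\right).
$$
These $n$ numbers determine $\SS_t$ up to an error $O(t^{-1})$ in $L^4$, which does not change \eqref{S}. Thus \emph{$\I_p(\vartheta)^{-1}$ is also the exact local minimax risk of estimation from the values of the likelihood at $n$ given points.}

\section{Optimal choice of the filter.}

Introduce the minimax loss of efficiency
$$
\Delta_n=\inf_{p\in{\scr P}_n}\sup_{\vartheta\in\Theta}\left(1-\frac{\I_p(\vartheta)}{\I(\vartheta)}\right).
$$
By Theorems \ref{T1} and \ref{T2},
$$
\inf_{p\in{\scr P}_n}\ \inf_{\tilde\vartheta_T}\ \limsup_{T\to\infty}\ \sup_{\vartheta\in\Theta}\ T\,\I(\vartheta)\,\Ex_\vartheta(\tilde\vartheta_T-\vartheta)^2=\frac1{1-\Delta_n},
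$$
where the second infimum is over $\DD_T$-measurable estimators.

Put $E=[r_-,r_+]=[r(\alpha),r(\beta)]$. Let $\mathbf K$ and $\mathbf K'$ be the complete elliptic integrals of the first kind for the modulus $r_-/r_+$ and for the complementary modulus. Define
$$
q=e^{-\pi\mathbf K/\mathbf K'},\qquad\kappa=\frac{\pi r_+}{\mathbf K'},\qquad\Omega(s)=\frac\kappa{(s+r_-)(s+r_+)},
$$
and the probability measure on $E$
$$
\mu(\dd x)=\frac{\kappa\,\dd x}{\pi\sqrt{(x^2-r_-^2)(r_+^2-x^2)}}.
$$
For a positive continuous function $\omega$ on $E$ write ${\scr G}(\omega)=\exp\int\ln\omega\,\dd\mu$. Finally, set
$$
w(r(\vartheta))=\dot r\,\frac{r-f}{r+f}\,\sqrt{\frac{2r}{\I(\vartheta)}},\qquad\Lambda=2\,{\scr G}(w\Omega).
$$
For $\vartheta=a$ or $b$ the weight is simply $w(x)=2x(x-f)/(x+f)$.

We first solve the extremal problem behind $\Delta_n$. In this section $\|\cdot\|$ is the maximum norm on $E$ and $\varepsilon_n=nq^{n-1}$. A \emph{product of degree $n$} means a function $B(s)=(-1)^np(-s)/p(s)$ with $p\in{\scr P}_n$.

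\begin{proposition}\label{P2}
(i) Let $\psi$ be a real continuous function on $E$. If products $B_n$ of degree $n$ satisfy $\|B_n\|+\|B_n'\|=O(\varepsilon_n)$, then
$$
\liminf_{n\to\infty}\ \varepsilon_n^{-1}\left\|w\,(B_n'+\psi B_n)\right\|\ge\Lambda.
$$
(ii) For any $\delta>0$ and all large $n$ there are products $B_n$ of degree $n$, with simple zeros in $E_n=[r_--n^{-3/2},r_++n^{-3/2}]$, such that
$$
\|B_n\|=O(q^n),\qquad\limsup_{n\to\infty}\ \varepsilon_n^{-1}\|wB_n'\|\le e^\delta\Lambda.
$$
\end{proposition}

{\bf Proof.} We use the classical conformal map \cite{Ak}
$$
\varphi(s)=\exp\int\ln\frac{s-x}{s+x}\,\mu(\dd x),\qquad\frac{\varphi'(s)}{\varphi(s)}=\frac\kappa{\sqrt{(s^2-r_-^2)(s^2-r_+^2)}},
$$
of $\{{\rm Re}\,s>0\}\setminus E$ onto the annulus $q<|z|<1$. It is holomorphic across the imaginary axis and at infinity, and $\varphi(\infty)=1$. On the imaginary axis $|\varphi|=1$ and $|\varphi'|=|\Omega|$. On $E$ we have $\varphi(x\pm i0)=qe^{\pm i\tau(x)}$, where $\tau(x)=\pi\mu([x,r_+])$.

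\emph{Step 1. Almost unimodular functions.} Let $g$ be holomorphic on the closed right half-plane including infinity, real on the real axis, with $g(\infty)>0$. Suppose that $\left||g|-1\right|\le\epsilon\le1/2$ on the imaginary axis. Let $B$ be the product with the same zeros in the half-plane as $g$. Then $g=Be^U$, where $U$ is holomorphic and real on the real axis. The maximum principle gives $|{\rm Re}\,U|\le2\epsilon$, and hence $\|U\|+\|U'\|\le C\epsilon$. So, uniformly on $E$,
\begin{align}\label{fac}
B=g\,(1+O(\epsilon)),\qquad B'=g'\,(1+O(\epsilon))+O(\epsilon)\,g.
\end{align}

\emph{Step 2. The problem without derivative.} We show that for every positive continuous $\omega$,
\begin{align}\label{zol}
\inf_{\deg B=m}\|\omega B\|\ge(2-o(1))\,{\scr G}(\omega)\,q^m,\qquad m\to\infty.
\end{align}
Estimates of this kind are known \cite{LSa}. We give the usual Szeg\H o-Widom construction (cf. \cite{Wi}), since it is needed again in Step 5.

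Fix $\delta>0$. Under $\mu$ the variable $\tau$ is uniform on $[0,\pi]$. Hence there is a finite real sum
$$
P(\tau)=\sum_{j\ge1}\lambda_j(q^j-q^{-j})\cos j\tau\qquad\text{with}\qquad\left\|P(\tau)+\ln\omega-\ln{\scr G}(\omega)\right\|\le\delta.
$$
Put $Q(\tau)=\sum\lambda_j(q^j+q^{-j})\sin j\tau$ and
$$
F_m(z)=z^m\exp\sum_j\lambda_j\left(z^j-z^{-j}\right),\qquad g=F_m(\varphi)+F_m(q^2/\varphi).
$$
The boundary values of $g$ on both sides of $E$ equal $2q^me^{P}\cos(m\tau+Q)$, so $g$ is holomorphic in the half-plane. On the imaginary axis its first term is unimodular with winding number $m$, and its second term is $O(q^{2m})$. Thus for large $m$ it has $m$ zeros, and Step 1 gives a product $B^*$ of degree $m$ with $B^*=g(1+o(1))$ on $E$.

The phase $m\tau+Q$ increases from $0$ to $m\pi$ on $[0,\pi]$. Hence $\omega B^*$ has alternating signs, and modulus at least $(2-o(1))e^{-\delta}{\scr G}(\omega)q^m$, at $m+1$ points of $E$. If $\|\omega B\|$ were smaller than this for some $B$ of degree $m$, then $B^*-B$ would have $m$ positive zeros. But its numerator $\pm[p^*(-s)p(s)-p(-s)p^*(s)]$ is a nonzero odd polynomial of degree at most $2m-1$, which has at most $m-1$ positive zeros. As $\delta$ is arbitrary, \eqref{zol} follows.

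\emph{Step 3. Assertion (i) for $\psi=0$.} Put $\nu_n=\ln\|B_n\|/\ln q$. By assumption, $\nu_n\ge n-O(\ln n)$. The function $\ln|B_n|-\nu_n\ln|\varphi|$ is subharmonic in the slit half-plane, nonpositive on $E$, and zero on the imaginary axis and at infinity. It is therefore nonpositive throughout. The inner normal derivatives of $\ln|B_n|$ and $\ln|\varphi|$ on the axis are $-|B_n'|$ and $-|\varphi'|$. Hence
\begin{align}\label{bdry}
|B_n'(i\lambda)|\ge\nu_n|\Omega(i\lambda)|,\qquad\lambda\in\mathbb R.
\end{align}
Further,
$$
p(s)^2B_n'(s)=\sum_{j=1}^n2\rho_j\prod_{l\ne j}(s^2-\rho_l^2)
$$
is a real even polynomial of degree exactly $2n-2$. By \eqref{bdry} it has no imaginary zeros. So it has exactly $n-1$ zeros in the right half-plane, and they define a product $\tilde B_n$ of degree $n-1$. The function $\nu_n\Omega\tilde B_n/B_n'$ is holomorphic on the closed half-plane including infinity. By \eqref{bdry} and the maximum principle its modulus is at most $1$. Now \eqref{zol} gives
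$$
\|wB_n'\|\ge\nu_n\|w\Omega\tilde B_n\|\ge(1-o(1))\,\Lambda\,nq^{n-1}.
$$

\emph{Step 4. Assertion (i) for any $\psi$.} Pass to a subsequence which realizes the lower limit. By the Arzel\`a-Ascoli theorem we may suppose that $B_n/\varepsilon_n\to v$ uniformly on $E$. Choose a real polynomial $U$ in the variable $1/(s+1)$ with $\|U'-\psi v\|\le\delta$. By Rouch\'e's theorem, $g=B_n+\varepsilon_nU$ has $n$ zeros in the half-plane for large $n$. Step 1 with $\epsilon=O(\varepsilon_n)$ gives products $\check B_n$ of degree $n$ such that
$$
\|\check B_n\|=O(\varepsilon_n),\qquad\|\check B_n'-B_n'-\psi B_n\|\le(\delta+o(1))\,\varepsilon_n.
$$
Apply Step 3 to $\check B_n$ and let $\delta\to0$.

\emph{Step 5. Assertion (ii).} Take the coefficients $\lambda_j$ of Step 2 for $\omega=w\Omega$, and put
$$
R(s)=\sqrt{\frac{(s-r_-)(s-r_+)}{(s+r_-)(s+r_+)}},\qquad g=R\left[F_{n-1}(\varphi)-F_{n-1}(q^2/\varphi)\right],
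$$
with $R(\infty)=1$. On the imaginary axis $R$ is unimodular with winding number $1$, and on $E$ we have $R(x\pm i0)=\pm i|R(x)|$. The boundary values of $g$ on both sides of $E$ are thus
$$
g(x)=-2q^{n-1}|R(x)|\,e^{P(\tau)}\sin\left((n-1)\tau+Q(\tau)\right).
$$
As in Step 2, for large $n$ the function $g$ is holomorphic in the half-plane and has $n$ zeros there, and $|g|=1+O(q^{2n})$ on the axis. The zeros are the $n$ distinct points of $E$ at which the phase equals $0,\pi,\dots,(n-1)\pi$. Since $|R|\,|\tau'|=\Omega$ on $E$, differentiation gives
\begin{align}\label{der}
|g'(x)|\le2q^{n-1}\left[n\,e^{P(\tau(x))}\,\Omega(x)+C\,{\rm dist}(x,\{r_-,r_+\})^{-1/2}\right].
\end{align}

To control the last term, we perform this construction for $E_n$ in place of $E$, keeping the same $\lambda_j$. All constants remain bounded. The number $q$ changes by $O(n^{-3/2})$, so $q^n$ changes by a factor $1+o(1)$. The new functions $P(\tau)$ and $\Omega$ converge to the old ones uniformly on $E$. For $x\in E$ the last term in the brackets of \eqref{der} is now $O(n^{3/4})$. Hence
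$$
\|g\|=O(q^n),\qquad\|wg'\|\le(1+o(1))\,e^\delta\Lambda\,\varepsilon_n,
$$
and \eqref{fac} gives the required products. The proposition is proved.

\begin{theorem}\label{T3}
As $n\to\infty$,
$$
\Delta_n=\Lambda^2n^2q^{2n-2}\,(1+o(1)).
$$
This loss is asymptotically attained by a bank of $n$ Kalman-Bucy filters, at distinct points within distance $O(n^{-3/2})$ of $\Theta$.
\end{theorem}

{\bf Proof.} Use $x=r(\vartheta)\in E$ as the variable. We have
$$
\eta=\frac{r-f}{r+f}\,B(x),\qquad\eta'=\frac{r-f}{r+f}\,B'(x)+\frac{2f}{(r+f)^2}\,B(x).
$$
The functions $\dot r$, $r-f$ and $\I$ are continuous and positive on $[\alpha,\beta]$. Whenever $\|B\|+\|B'\|=O(\varepsilon_n)$, formula \eqref{Ip} therefore gives, uniformly on $E$,
\begin{align}\label{loss}
1-\frac{\I_p}{\I}=\frac{w^2B^2}{4x^2}+w^2\left(B'+\psi B\right)^2+O(\varepsilon_n^4),
\end{align}
where the function
$$
\psi=\frac{2f\,(1-\dot f/\dot r)}{r^2-f^2}-\frac1{2r}
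$$
is continuous and does not depend on $p$.

For the products of Proposition \ref{P2}(ii) we have $\|B_n\|=o(\varepsilon_n)$. So \eqref{loss} is at most $(e^{2\delta}+o(1))\Lambda^2\varepsilon_n^2$. For large $n$ their zeros have the form $r(\vartheta_j)$, with $\vartheta_j$ as in the statement. Letting $\delta\to0$ sufficiently slowly, we obtain the upper bound.

For the lower bound, choose $p_n\in{\scr P}_n$ whose maximal loss is at most $\Delta_n+\varepsilon_n^3$. By the upper bound this is $O(\varepsilon_n^2)$. The first term of \eqref{Ip} shows that $\eta=O(\varepsilon_n)$ uniformly on $E$. The second term then gives
$$
\left(2r\dot r\eta'+O(\varepsilon_n)\right)^2\le C\varepsilon_n^2\left(1+\varepsilon_n|\eta'|\right),
$$
so that $\eta'=O(\varepsilon_n)$ as well. Hence $\|B_n\|+\|B_n'\|=O(\varepsilon_n)$. Now \eqref{loss} and Proposition \ref{P2}(i) yield $\liminf\varepsilon_n^{-2}\Delta_n\ge\Lambda^2$. The theorem is proved.

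It follows that the smallest number of filters which guarantees efficiency $1-\epsilon$ on $\Theta$ is
$$
\frac{\ln(1/\epsilon)+2\ln\ln(1/\epsilon)}{2\ln(1/q)}+O(1),\qquad\epsilon\to0.
$$
For example, if $r_+/r_-=10$, then $q\approx0.26$, and asymptotically each additional filter divides the loss by about $14.5$.

\section{Short learning interval.}

By \eqref{double}, efficiency on the whole of $\Theta$ requires tuning the filter to the data. We show that a single tuning, after a very short learning interval, is enough.

Let $K\ge1$, and let $\bar\vartheta_K\in[\alpha/2,2\beta]$ be an estimator based on $X^K$ with
$$
\sup_{\vartheta\in\Theta}\Ex_\vartheta(\bar\vartheta_K-\vartheta)^2\le C/K.
$$
By \eqref{S}, the preliminary estimator of Section 4 with $p(s)=s+1$ has this property. At time $K$ we start from zero the filter with
$$
p(s)=(s+\rho)^2,\qquad\rho=r(\bar\vartheta_K).
$$
Define $\vartheta_{K,t}^\star$ by \eqref{est}, with $\SS_t$ replaced everywhere by $(t-K)^{-1}\int_K^tZ_s\,\dd X_s$.

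\begin{theorem}\label{T4}
For all $K\ge1$, $t\ge K+1$ and $\vartheta\in\Theta$,
$$
\left|(t-K)\,\Ex_\vartheta(\vartheta_{K,t}^\star-\vartheta)^2-\I(\vartheta)^{-1}\right|\le\frac CK+\frac C{\sqrt{t-K}}.
$$
If $K\to\infty$ and $K/t\to0$, then $\sqrt t\,(\vartheta_{K,t}^\star-\vartheta)\Longrightarrow{\cal N}(0,\I(\vartheta)^{-1})$.
\end{theorem}

{\bf Proof.} Under $\Pb_\vartheta$ we have $\dd M=-fM\dd t+(r-f)\dd\bar W$. Therefore
$$
\dd X_{K+s}=\dd\tilde X_s+M(\vartheta,K)e^{-fs}\,\dd s,
$$
where $\tilde X$ has the law of $X$ and is independent of $X^K$.

Condition on $X^K$. Then $p$ is fixed and lies in a nonrandom compact subset of ${\scr P}_2$. Let $\tilde Z$ be the same filter with the input $\tilde X$. We have $|Z_{K+s}-\tilde Z_s|\le C|M(\vartheta,K)|e^{-cs}$. Hence the conditional $L^4$ norm of
$$
\int_K^tZ_s\,\dd X_s-\int_0^{t-K}\tilde Z_s\,\dd\tilde X_s
$$
is at most $C(1+M(\vartheta,K)^2)$. The moments of $M(\vartheta,K)$ are bounded uniformly in $K$ and $\vartheta$. So \eqref{S} and \eqref{lin} remain valid, with $t-K$ in place of $t$ and with the stochastic integrals constructed from $\tilde X$. In particular,
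$$
(t-K)\,\Ex_\vartheta(\vartheta_{K,t}^\star-\vartheta)^2=\Ex_\vartheta\,\I_p(\vartheta)^{-1}+O\left((t-K)^{-1/2}\right).
$$
For this $p$ we have $|\eta|+|\eta'|\le C|\rho-r|$. By Proposition \ref{P1} and compactness, $\I_p$ and the denominator in \eqref{Ip} are bounded away from zero. Thus
$$
0\le\I_p(\vartheta)^{-1}-\I(\vartheta)^{-1}\le C(\bar\vartheta_K-\vartheta)^2,
$$
which proves the inequality. If $K\to\infty$ and $K/t\to0$, the quadratic variation of the main term in \eqref{lin} tends to $\I(\vartheta)^{-1}$ in probability. Asymptotic normality follows.

One may take, for example, $K=\ln\ln T$. The filter is the same as in the One-step MLE-process of \cite{K19}. The difference is that \eqref{est} uses the exact limit $\Phi$ of the averages, whereas the One-step MLE-process linearizes at $\bar\vartheta_K$. The error of that linearization is of order $1/K$, which is why $\delta>1/2$ is required there.

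\section{Discussion}

\begin{enumerate}
\item The calculation of the projection in Proposition \ref{P1} uses the parametrization only through $(\dot f,\dot r)$. For $\vartheta=(f,b)$ or $(f,a)$, formula \eqref{Ip}, read as a quadratic form in $(\dot f,\dot r)$, gives the matrix of lost information. By \eqref{Phi}, any filter with $n\ge2$ identifies both components, since $f=\Phi_2/\Phi_1$.

\item Instead of $n$ different points one could use one filter and its first $n-1$ derivatives, that is, $p(s)=(s+\rho)^n$. The first term of \eqref{Ip} shows that the maximal loss is then at least a constant times $q_0^{2n}$, where
$$
q_0=\frac{\sqrt{r_+}-\sqrt{r_-}}{\sqrt{r_+}+\sqrt{r_-}}.
$$
For $r_+/r_-=10$ we have $q_0\approx0.52$, so about twice as many equations are needed for the same small loss.

\item The lower bounds concern time-invariant linear filters and the polynomial averages \eqref{D}, and the limit $T\to\infty$ is taken before $n\to\infty$. We have not treated nonlinear filters, or second order terms of the risk when $n$ grows with $T$.
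\end{enumerate}

\end{document}
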